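\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.3in]{geometry}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cL{\mathcal L}
\def\cN{\mathcal N}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}

\title{When WARP is GARP in a Combinatorial World}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bidding rules in combinatorial auctions are commonly based on the weak axiom of revealed preference ({\sc warp}), whereas rationality requires the generalized axiom ({\sc garp}). We determine when the first implies the second for a consumer who buys any number of indivisible items together with $d\ge1$ divisible goods. Quasilinearity is not assumed. The demand is specified at every budget and is \emph{regular}: its graph is closed and, while the items bought stay the same, the divisible purchases have a Lipschitz, or more generally an Osgood, modulus of continuity in income. We prove that such a demand satisfies {\sc garp} if and only if it satisfies {\sc warp} and has no violation of {\sc garp} among choices that contain the same items. For $d\le2$, {\sc warp} alone suffices. This last statement fails for $d\ge3$, fails without the closed graph, and fails for every concave modulus that violates Osgood's condition.
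\end{abstract}

\section{Introduction}

Must a consumer whose choices are pairwise consistent be maximizing a utility function? The question goes back to Samuelson~\cite{Sam38}, who introduced the \emph{weak axiom of revealed preference} ({\sc warp}). Houthakker~\cite{Hou50} obtained a utility function by forbidding revealed preference cycles of every length. Afriat~\cite{Afr67} and Varian~\cite{Var82} gave the version for finite data with ties, the \emph{generalized axiom} ({\sc garp}). When all goods are divisible, the answer is classical. Pairwise consistency suffices for two goods, by a theorem of Rose~\cite{Ros58} that Banerjee and Murphy~\cite{BM06} extended to allow ties. It does not suffice for three, by an example of Gale~\cite{Gal60}; see also~\cite{KMS76}. Aguiar et al.~\cite{AHSE} describe the intransitive preferences that the weak axiom permits, and Dziewulski et al.~\cite{DLQ} survey the area.

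The question has a practical counterpart in combinatorial auctions, where the goods on sale are indivisible. Ausubel, Cramton and Milgrom~\cite{ACM06} proposed a bidding rule based on {\sc warp}. Boodaghians and Vetta~\cite{BV15} asked how much rationality is obtained from rules that examine only short cycles. For quasilinear bidders, they showed that excluding cycles of at most $k+1$ bids yields a virtual valuation that fits the bids up to an additive error of order $1/k$. They also placed the auction model inside Samuelson's, by adjoining money as a divisible good and giving the bidder a very large budget, and they pointed out that ignoring budgets is unrealistic. We start from that mixed economy. We let the budget matter, we allow further divisible goods, and we ask Samuelson's question there.

The known positive results assume quasilinearity, under which the weak axiom becomes the law of demand. Saks and Yu~\cite{SY05} proved that a monotone map with finitely many values on a convex domain is cyclically monotone; see~\cite{ABHM10,AK14,KL21} for extensions. Closest to our work, Chambers and Echenique~\cite{CE18} characterized quasilinear combinatorial demand by continuity and the law of demand. These results rest on the fact that all comparisons are measured in money and can be added around a cycle. With income effects there is no such common scale. Outside the quasilinear model, Polisson and Quah~\cite{PQ13} and Forges and Iehl\'e~\cite{FI14} prove versions of Afriat's theorem for indivisible goods, but their conditions involve cycles of all lengths.

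\subsection{Our Results}

We consider a demand for $n$ indivisible goods, called \emph{items}, and $d\ge1$ divisible goods, one of which is money. It is specified at all incomes and at all prices in a product of open convex sets. We call it \emph{regular} if its graph is closed and, for a fixed bundle of items, the divisible purchases are locally Lipschitz in income. More generally we allow any modulus of continuity $\omega$ satisfying Osgood's condition $\int_0^1 dr/\omega(r)=\infty$.

Our main result, Theorem~\ref{thm:main}, says that items are never the source of irrationality. If a regular demand satisfies {\sc warp} but violates {\sc garp}, then it has a violation in which \emph{every choice contains the same items}. This holds for all $n$ and $d$, with no restriction on complementarities or on the signs of income effects.

Theorem~\ref{thm:two} draws two conclusions for regular demand. First, if $d\le2$ then {\sc warp} is equivalent to {\sc garp}, however many items there are. So the threshold of Rose and Gale counts only the divisible goods. Second, let $d$ be arbitrary, let all positive item prices be possible, and suppose the share of income spent on items is bounded away from one. Then a consumer who obeys {\sc warp} is rational as soon as she is rational on the occasions when she buys no items at all.

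Section~\ref{sec:limits} shows that the equivalence of {\sc warp} and {\sc garp} needs each of its hypotheses. It fails for $d\ge3$, as in Gale's example. Without the closed graph it fails for $d=1$, for a bidder who will spend her entire budget on items. For $d=2$, Osgood's condition is the exact threshold: for \emph{every} concave modulus that violates it, there is a counterexample with two items. In particular, H\"older continuity of every exponent below one is not enough. This contrasts with Rose's theorem, which needs no regularity.

These are theorems about complete demands, such as the strategy of a bidding agent who must answer every query. For a finite list of bids the two axioms remain different. What follows for $d\le2$ is that a list violating {\sc garp} cannot be completed to a regular demand obeying {\sc warp}. Ausubel and Baranov~\cite{AB20} prove a related statement about dead ends for quasilinear bidders.

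The proof has three steps. In Section~\ref{sec:levels} we fix the prices of the divisible goods and partition the budgets into indifference levels. The passage from local to global there is in the spirit of~\cite{AK14,KL21}. When the divisible prices move, each bundle of items gives its own rule for compensating the consumer. The central step, in Section~\ref{sec:comp}, is that {\sc warp} forces all these rules to agree. In Section~\ref{sec:utility} we integrate the common rule, using the income sequences of Houthakker~\cite{Hou50} and Uzawa~\cite{Uza60}, and construct a utility function.

\section{Revealed Preference with Items and Divisible Goods}\label{sec:model}

We first set out the model and state the main theorems. We then describe the demand for divisible goods that accompanies a fixed bundle of items.

\subsection{Budgets and Axioms}

Let $X\subseteq\Z^n_{\ge0}$ be a set of item bundles with $0\in X$; in the usual auction setting $X=\{0,1\}^n$. A \emph{choice} is a pair $c=(x,z)\in X\times\R^d_{\ge0}$. Item prices $p$ range over a nonempty open convex set $P\subseteq\R^n_{>0}$. The first divisible good is money, and divisible prices $q$ range over a nonempty open convex subset $Q$ of $\{1\}\times\R^{d-1}_{>0}$. Open sets and balls in $Q$ are always relative to the hyperplane $q_1=1$. We write $\pi=(p,q)$, so $c$ costs $\pi\cdot c=p\cdot x+q\cdot z$.

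A \emph{budget} is a triple $b=(p,q,B)\in P\times Q\times(0,\infty)$. A \emph{demand} $D$ assigns to every budget a nonempty set $D(b)$ of choices, each costing exactly $B$. An \emph{observation} is a budget $b$ together with some $c\in D(b)$. For such an observation we write $c\succeq c'$ if $\pi\cdot c'\le B$, and $c\succ c'$ if $\pi\cdot c'<B$.

A set of observations satisfies {\sc garp} if it contains no cycle
\[
c_1\succ c_2\succeq\cdots\succeq c_k\succeq c_1\enspace .
\]
It satisfies {\sc warp} if it contains no such cycle with $k=2$.\footnote{This is the form of the weak axiom that allows ties, as in~\cite{BV15}. It is also called {\sc wgarp}.} The demand satisfies \emph{{\sc garp} given $x$} if the observations with item bundle $x$ satisfy {\sc garp}. Item prices cancel in a comparison of two such observations, so this condition concerns the divisible goods alone.

A function $u$ \emph{rationalises} $D$ if $c\succeq c'$ implies $u(c)\ge u(c')$, and $c\succ c'$ implies $u(c)>u(c')$, for every observation $c$ and every choice $c'$.

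\subsection{Regular Demand}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$; the basic example is $\omega(r)=r$. Consider two conditions.
\begin{description}
\item[(R1)] The graph of $D$ is closed. That is, if budgets $b_k$ converge to a budget $b$, and $c_k\in D(b_k)$ converge to $c$, then $c\in D(b)$.
\item[(R2)] For every compact set of budgets there is a constant $L$ such that, within that set,
\[
(x,z)\in D(p,q,B),\ \ (x,z')\in D(p,q,B')\ \ \Rightarrow\ \ \|z-z'\|\le L\,\omega(|B-B'|)\enspace .
\]
\end{description}
The demand is \emph{regular} if it satisfies (R1), and satisfies (R2) for some Osgood modulus.

A Lipschitz condition in income is a classical hypothesis in integrability theory~\cite{Uza60,Mas77}. Note that (R2) lets the divisible purchases jump when the items change, and that it holds automatically if $d=1$. As an example, maximizing $a(x)\prod_j z_j^{\alpha_j(x)}$ gives a regular demand for any positive numbers $a(x)$ and $\alpha_j(x)$.

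\begin{theorem}\label{thm:main}
For a regular demand $D$, with any $n$ and $d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D$ satisfies {\sc warp}, and satisfies {\sc garp} given $x$ for every $x\in X$.
\item[(ii)] $D$ satisfies {\sc garp}.
\item[(iii)] $D$ is rationalised by a nondecreasing, upper semicontinuous utility function.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
Let $D$ be a regular demand satisfying {\sc warp}. Then (ii) and (iii) hold in each of the following cases.
\begin{enumerate}
\item[(a)] There are at most two divisible goods.
\item[(b)] $P=\R^n_{>0}$, there is $\theta<1$ with $p\cdot x\le\theta B$ in every observation, and $D$ satisfies {\sc garp} given the empty bundle.
\end{enumerate}
\end{theorem}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate. From here to the end of Section~\ref{sec:utility}, \emph{$D$ is a regular demand satisfying {\sc warp}}.

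We will use the following standard facts about differential equations~\cite{CL55,Har64}. Let $f$ be continuous on an open subset of $\R^2$, and suppose that locally $|f(t,m)-f(t,m')|\le L\omega(|m-m'|)$ with $\omega$ Osgood. Then $\dot m=f(t,m)$ has a unique maximal solution through each point. On any compact interval where a solution exists, it is the uniform limit, as $\eta\to0$, of the solutions of $\dot m=f(t,m)+\eta$ with the same initial value. It is also the uniform limit of Euler polygons whose mesh tends to zero and whose initial values tend to its own. Finally, a continuous function whose upper right Dini derivative is everywhere nonnegative is nondecreasing.

\subsection{Conditional Demand}

Let $A(b)$ be the set of item bundles that occur in $D(b)$. Affordable choices are locally bounded and item bundles are integral. So $A(b)$ is finite, and (R1) gives
\begin{equation}\label{eq:usc}
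A(b')\subseteq A(b)\quad\text{for all $b'$ sufficiently near $b$.}
\end{equation}
For $x\in X$, define
\[
\Omega_x=\{(q,\,B-p\cdot x)\;:\;A(p,q,B)=\{x\}\}\enspace .
\]
The second coordinate is the amount left for divisible goods. By~\eqref{eq:usc}, the set $\Omega_x$ is open in $Q\times\R$.

\begin{lemma}\label{lem:cond}
There is a continuous function $z_x:\Omega_x\to\R^d_{\ge0}$ such that, whenever $(x,z)\in D(p,q,B)$ and $(q,q\cdot z)\in\Omega_x$, we have $z=z_x(q,q\cdot z)$. Locally, $\|z_x(q,m)-z_x(q,m')\|\le L\omega(|m-m'|)$.
\end{lemma}
\begin{proof}
Take $(q,m)\in\Omega_x$, and $p$ with $A(p,q,p\cdot x+m)=\{x\}$. For $(q',m')$ near $(q,m)$, the set $D(p,q',p\cdot x+m')$ is a single choice $(x,z(q',m'))$, by~\eqref{eq:usc} and by (R2) with $B=B'$. The function $z(\cdot,\cdot)$ is continuous by (R1) and has the stated modulus by (R2).

Put $z=z(q,m)$. It remains to show that any $(x,z')\in D(p',q,B')$ with $q\cdot z'=m$ has $z'=z$. Suppose not. As $q\cdot z=q\cdot z'$, there is $\xi$ with $\xi_1=0$ and $\xi\cdot z>\xi\cdot z'$. For small $t>0$, set
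\[
\bar z=\tfrac12(z+z'),\quad q_t=q+t\xi,\quad m_t=q_t\cdot\bar z,\quad z_t=z(q_t,m_t)\enspace .
\]
Then $q_t\cdot z'<m_t$. Moreover $q\cdot z_t=m+t\,\xi\cdot(\bar z-z_t)<m$, because $z_t\to z$. Thus $(x,z_t)\succ(x,z')\succ(x,z_t)$, contrary to {\sc warp}.
\qed
\end{proof}

\section{Indifference Levels}\label{sec:levels}

In this section we compare budgets with the same divisible prices $q$. For a rational consumer, the least income that achieves a given utility is a concave function of $p$, and the item bundles she demands are its supergradients. We construct such functions from {\sc warp} and (R1).

Let $C\subseteq P$ be convex. A function $e:C\to(0,\infty)$ is a \emph{$q$-level on $C$} if, for every $p\in C$, some $x\in A(p,q,e(p))$ is a supergradient of $e$ at $p$:
\[
e(p')\le e(p)+x\cdot(p'-p)\quad\text{for all }p'\in C\enspace .
\]
Such a function is concave. If $p'\le\rho p$ with $\rho\ge1$, then $e(p')\le e(p)+(\rho-1)\,p\cdot x\le\rho\,e(p)$. Hence
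\begin{equation}\label{eq:lip}
|\log e(p')-\log e(p)|\ \le\ \max_i|\log p'_i-\log p_i|\enspace .
\end{equation}

\subsection{The Local Form of a Level}

For a budget $b=(p,q,B)$, let
\[
\lambda_b(p')=B+\min_{x\in A(b)}x\cdot(p'-p)\enspace .
\]
This is the least cost, at prices $(p',q)$, of a choice in $D(b)$.

\begin{lemma}\label{lem:pair}
Let $b=(p,q,B)$ and $b'=(p',q,B')$, and let $y\in A(b)\cap A(b')$. Then $B'=\lambda_b(p')$ if and only if $B'=B+y\cdot(p'-p)$.
\end{lemma}
\begin{proof}
Take $c\in D(b)$ that costs $\lambda_b(p')$ at $b'$. Take $c'\in D(b')$ with item bundle $y$; it costs $B'-y\cdot(p'-p)$ at $b$. Since $y\in A(b)$, we have $\lambda_b(p')\le B+y\cdot(p'-p)$. So if only the first equality holds, then $c\succ c'\succeq c$. If only the second holds, then $c'\succ c\succeq c'$. Both are excluded by {\sc warp}.
\qed
\end{proof}

\begin{lemma}\label{lem:local}
Let $b=(p,q,B)$. Then $\lambda_b$ is a $q$-level on some ball around $p$. Conversely, if $e$ is a $q$-level on a convex set $C\ni p$ with $e(p)=B$, then $e=\lambda_b$ at all points of $C$ near $p$. In particular, every member of $A(b)$ is a supergradient of $e$ at $p$.
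\end{lemma}
\begin{proof}
For $p'$ near $p$, every $y\in A(p',q,\lambda_b(p'))$ lies in $A(b)$. By Lemma~\ref{lem:pair} it attains the minimum that defines $\lambda_b(p')$, so it is a supergradient of $\lambda_b$ at $p'$.

For the converse, the points at which a given vector is a supergradient of $e$ form a relatively closed subset of $C$. Since $A(b)$ is finite, for $p'\in C$ near $p$ any member of $A(b)$ that is a supergradient at $p'$ is also one at $p$. Choose a supergradient $y\in A(p',q,e(p'))$ at $p'$; it lies in $A(b)$ by~\eqref{eq:usc}. It is then a supergradient at both points, so $e(p')=B+y\cdot(p'-p)$. Lemma~\ref{lem:pair} gives $e(p')=\lambda_b(p')$. The last assertion holds because a local supergradient of a concave function is a global one.
\qed
\end{proof}

\subsection{Global Levels}

The following form of the usual continuation principle will be used twice.

\begin{lemma}\label{lem:glue}
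Let $W$ be an open convex set. Suppose that certain maps, defined on open convex subsets of $W$, are called admissible, and that the following hold.
\begin{enumerate}
\item[(1)] Restrictions of admissible maps are admissible, and a map is admissible if it is admissible on a ball around each point of its domain.
\item[(2)] Two admissible maps with the same domain that agree at a point are equal.
\item[(3)] Given an admissible map on $U$ and a point $w\in W\cap\partial U$, some admissible map on a ball $N$ centred at $w$ agrees with it on $U\cap N$.
\end{enumerate}
Then every admissible map on a ball extends to an admissible map on $W$.
\end{lemma}
\begin{proof}
By (1) and (2), we may intersect $W$ with large balls and so assume that it is bounded. Let $w_0$ be the centre of the given ball, and put $U_r=w_0+r(W-w_0)$. Consider the values $r\in(0,1]$ for which $U_r$ carries an admissible map with the given value at $w_0$. Small values qualify, and by (1) and (2) there is a largest one, $r$.

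Suppose $r<1$. Then $\overline{U_r}$ is a compact subset of $W$. Apply (3) at each of its boundary points. If two of the resulting balls meet, they share a point of the segment joining their centres. That point lies in $\overline{U_r}$, so the intersection of the balls meets $U_r$. By (2), the two maps agree on the intersection. We obtain a locally admissible map on a neighbourhood of $\overline{U_r}$. This neighbourhood contains $U_{r'}$ for some $r'>r$, a contradiction.
\qed
\end{proof}

From now on, a \emph{level} is a pair $(q,e)$, where $e$ is a $q$-level on all of $P$. We omit $q$ when it is clear. Let $\cL$ be the space of levels, with locally uniform convergence in the second coordinate.

\begin{theorem}\label{thm:levels}
For every $p\in P$, the map $(q,e)\mapsto(q,e(p))$ is a homeomorphism from $\cL$ onto $Q\times(0,\infty)$. In particular, exactly one level passes through each budget.
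\end{theorem}
\begin{proof}
Fix $q$, and call the $q$-levels admissible. Condition (1) of Lemma~\ref{lem:glue} holds because a locally concave function on a convex set is concave. For (2), the set where two $q$-levels agree is closed, and it is open by Lemma~\ref{lem:local}.

For (3), use~\eqref{eq:lip} to extend $e$ continuously, with a positive value, to the convex set $U\cup\{w\}$. Along some sequence in $U$ tending to $w$, one and the same bundle $x$ is demanded and is a supergradient. Then $x$ belongs to $A(w,q,e(w))$ and is a supergradient at $w$. So the extension is a $q$-level, and Lemma~\ref{lem:local} gives (3). Lemmas~\ref{lem:local} and~\ref{lem:glue} now show that our map is a bijection. It is clearly continuous.

Conversely, let $(q_k,e_k)$ be levels with $(q_k,e_k(p))\to(q,B)$. By~\eqref{eq:lip}, every subsequence of $(e_k)$ has a further subsequence converging locally uniformly to a positive function $e$. For each $p'$, some bundle lies in $A(p',q_k,e_k(p'))$ for infinitely many of these $k$. It then lies in $A(p',q,e(p'))$ and is a supergradient of $e$ at $p'$. Thus $e$ is the unique $q$-level with $e(p)=B$, and the inverse map is continuous.
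\qed
\end{proof}

Two distinct levels with the same $q$ never meet, so one lies strictly above the other.

\subsection{Exposed Bundles}

For a level $(q,e)$, write $A_e(p)=A(p,q,e(p))$ and
\[
m_x(e)=\sup_{p\in P}\,\bigl(e(p)-p\cdot x\bigr)\enspace .
\]
By Lemma~\ref{lem:local}, the supremum is attained at every $p$ with $x\in A_e(p)$. So whenever $x$ is bought on this level, exactly $m_x(e)$ is spent on divisible goods.

Call $x$ \emph{exposed} on $e$ if $A_e(p)=\{x\}$ for some $p$. Every set $A_e(p)$ contains an exposed bundle. Indeed, $e=\lambda_b$ near $p$, and at a generic nearby point the minimum defining $\lambda_b$ has a unique minimizer. That minimizer is the only supergradient there.

Let $\cL_x$ be the set of levels on which $x$ is exposed. These sets cover $\cL$. By~\eqref{eq:usc}, a price $p$ that exposes $x$ on one level does so on all nearby levels. Hence $\cL_x$ is open and, by Theorem~\ref{thm:levels}, the surjection
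\begin{equation}\label{eq:chart}
\cL_x\to\Omega_x,\qquad(q,e)\mapsto(q,m_x(e))
\end{equation}
is a local homeomorphism. It is injective, since $e<e'$ in $\cL_x$ implies $m_x(e)<m_x(e')$. So it is a homeomorphism.

Two distinct bundles $x,y$ are \emph{neighbours} on $e$ if both are exposed and, for some $p$, the set $A_e(p)$ contains $x$ and $y$ and lies in the segment $[x,y]$.

\begin{lemma}\label{lem:chain}
Let $A_e(p)=\{x\}$ and $A_e(p')=\{y\}$. Suppose that, at each point of $[p,p']$, the members of $A_e$ are collinear and have distinct inner products with $p'-p$. Then the bundles demanded on the successive linear pieces of $e$ along $[p,p']$ form a chain of neighbours from $x$ to $y$. Moreover, any two exposed bundles are joined by a chain of neighbours.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, $e$ has finitely many linear pieces along the segment. In the interior of a piece, all supergradients have the same inner product with $p'-p$. So $A_e$ is a single bundle there, and it is constant by~\eqref{eq:usc}. At a breakpoint, $A_e$ contains the bundles of the two adjacent pieces, again by~\eqref{eq:usc}. Its other members have intermediate inner products, so they lie between these two. This proves the first claim.

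If $w\in A_e(p)$, then $e(p)=p\cdot w+m_w(e)$. So the points at which $A_e$ is not collinear lie in countably many affine subspaces of codimension two. The prices exposing $x$, and those exposing $y$, form nonempty open sets. A generic segment between these sets misses all the subspaces and is orthogonal to no nonzero integer vector. The first claim applies to it.
\qed
\end{proof}

\section{Compensation Across Item Bundles}\label{sec:comp}

Now let the divisible prices move along a line, $q(t)=q(0)+t\xi$ with $\xi_1=0$. A \emph{path} is a continuous family of levels $(q(t),e_t)$, with $t$ in an interval. If $x$ is exposed throughout, we can compare the change in spending on divisible goods with the change in the cost of the goods currently bought. The difference is recorded, up to an additive constant, by
\[
G_x(t)\ =\ m_x(e_t)-\int^t\xi\cdot z_x\bigl(q(s),m_x(e_s)\bigr)\,ds\enspace .
\]
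Call the path \emph{$x$-rising} if $G_x$ is nondecreasing. This property is local in $t$.

\subsection{All Item Bundles Agree}

The change of coordinates from $m_x$ to $m_y$ is only known to be a homeomorphism, so we cannot differentiate it. The next proof uses only order and continuity.

\begin{lemma}\label{lem:rising}
Suppose $x$ and $y$ are exposed throughout a path. If the path is $x$-rising, then it is $y$-rising.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:chain}, it suffices to prove the following statement.
\begin{quote}
$(*)$ If $x$ and $y$ are neighbours on $e_{t_0}$, and the path is $x$-rising near $t_0$, then it is $y$-rising near $t_0$.
\end{quote}
We prove $(*)$ for all paths, by induction on the integer $\|x-y\|_1$. The induction is needed because bundles between $x$ and $y$ may become exposed at nearby times.

\smallskip\noindent\emph{Step 1: a neighbourhood of the level.}
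Take $p^0$ with $\{x,y\}\subseteq A_{e_{t_0}}(p^0)\subseteq[x,y]$, and put $p^s=p^0+s(x-y)$. By~\eqref{eq:usc} and Lemma~\ref{lem:local}, there is $\delta>0$ such that $e=e_{t_0}$ satisfies
\begin{equation}\label{eq:window}
A_e(p^{-\delta})=\{x\},\qquad A_e(p^{\delta})=\{y\},\qquad A_e(p^s)\subseteq[x,y]\ \text{ for }|s|\le\delta\enspace .
\end{equation}
By~\eqref{eq:usc} and compactness,~\eqref{eq:window} holds for all levels in an open neighbourhood $\cN$ of $e_{t_0}$. Call a level $e$ in $\cN$ \emph{tied} if $\{x,y\}\subseteq A_e(p^s)$ for some $|s|\le\delta$. The tied levels form a relatively closed subset of $\cN$. On any other level in $\cN$, Lemma~\ref{lem:chain} joins $x$ to $y$ by a chain of at least two steps within $[x,y]$. Each step is shorter than $\|x-y\|_1$.

\smallskip\noindent\emph{Step 2: strictly rising paths.}
Consider any path in $\cN$ for which $G_x(t)-\eta t$ is nondecreasing, with $\eta>0$. We claim that it is $y$-rising. Write
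\[
m(t)=m_x(e_t),\quad z(t)=z_x(q(t),m(t)),\quad
\mu(t)=m_y(e_t),\quad\zeta(t)=z_y(q(t),\mu(t))\enspace .
\]
These functions are continuous. Let $K$ be the closed set of times at which $e_t$ is tied. Near any time outside $K$, the induction hypothesis, applied along the chain from Step~1, shows that $G_y$ is nondecreasing.

For $t\in K$, choose a budget $b_t$ on $e_t$ at which both $x$ and $y$ are demanded. By Lemma~\ref{lem:cond}, $D(b_t)$ contains $(x,z(t))$ and $(y,\zeta(t))$. Let $t'\in K$ be slightly larger than $t$. Since $\eta>0$ and $z$ is continuous,
\[
m(t')\ >\ m(t)+(t'-t)\,\xi\cdot z(t)\ =\ q(t')\cdot z(t)\enspace .
\]
So at $b_{t'}$ the choice $(x,z(t))$ is strictly cheaper than $(x,z(t'))$, and therefore strictly cheaper than $(y,\zeta(t'))$. That is, $(y,\zeta(t'))\succ(x,z(t))$. By {\sc warp}, $(y,\zeta(t'))$ is not affordable at $b_t$. This says that $q(t)\cdot\zeta(t')>\mu(t)$, or equivalently
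\[
\mu(t')-\mu(t)\ >\ (t'-t)\,\xi\cdot\zeta(t')\enspace .
\]
Hence $G_y(t')-G_y(t)\ge-o(t'-t)$ as $t'$ decreases to $t$ within $K$.

Thus the upper right Dini derivative of $G_y$ is nonnegative at every time that is a limit from the right of points of $K$. At any other time $t$, except a final endpoint, $G_y$ is nondecreasing on some interval $(t,t+h)$, and by continuity on $[t,t+h)$. So the Dini derivative is nonnegative everywhere, and $G_y$ is nondecreasing.

\smallskip\noindent\emph{Step 3: approximation.}
Return to the path in $(*)$. Restrict it to a compact interval $[t_1,t_2]$, a neighbourhood of $t_0$ in its domain, on which it is $x$-rising and lies in $\cN$. Put $f(t,m)=\xi\cdot z_x(q(t),m)$. The function $k(t)=m_x(e_t)-G_x(t)$ solves
\[
\dot k=f\bigl(t,\,k+G_x(t)\bigr)\enspace .
\]
Here we regard $G_x$ as a fixed continuous function, so the right side is continuous and has an Osgood modulus in $k$. Add $\eta>0$ to the right side, and let $k_\eta$ be the solution with the same value at $t_1$. As $\eta\to0$, the functions $k_\eta+G_x$ converge uniformly to $m_x(e_t)$. Through~\eqref{eq:chart}, they define paths that converge to the given one and lie in $\cN$ for small $\eta$.

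For each of these paths, the function that plays the role of $G_x$ is $G_x(t)+\eta t$, up to a constant. So each is $y$-rising by Step~2. Since $m_y$ and $z_y$ are continuous, the limit path is $y$-rising as well.
\qed
\end{proof}

\subsection{Compensated Paths}

A path is $x$-rising in both directions of travel exactly when $G_x$ is constant, that is, when $m(t)=m_x(e_t)$ solves the \emph{compensation equation}
\begin{equation}\label{eq:ode}
\dot m=\xi\cdot z_x(q(t),m)\enspace .
\end{equation}
Call a path \emph{compensated} if, near each time $t$, equation~\eqref{eq:ode} holds for some bundle exposed on $e_t$. By Lemma~\ref{lem:rising}, it then holds near $t$ for \emph{every} bundle exposed on $e_t$.

Suppose that a path is compensated, and that $(x,z)$ is demanded at a budget on $e_t$, with $x$ exposed on $e_t$. Lemma~\ref{lem:cond} and~\eqref{eq:ode} give $m_x(e_{t'})=q(t')\cdot z+o(|t'-t|)$. Therefore, uniformly in $p'\in P$,
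\begin{equation}\label{eq:first}
e_{t'}(p')\ \le\ p'\cdot x+q(t')\cdot z+o(|t'-t|)\quad\text{as }t'\to t\enspace .
\end{equation}

\begin{theorem}\label{thm:transport}
Given a segment in $Q$ and a level at one of its points, there is a unique compensated path over the whole segment through that level.
\end{theorem}
\begin{proof}
Near any level, choose an exposed bundle and use the coordinates~\eqref{eq:chart}. Compensated paths are then exactly the solutions of~\eqref{eq:ode}. This gives local existence and local uniqueness, and hence uniqueness.

It remains to extend a compensated path on $[t_1,t_2)$ to the time $t_2$. Fix $p$, and let $\kappa$ bound the ratios $|\xi_j|/q_j(t)$ on the segment. At each time $t$, apply~\eqref{eq:first} to a choice $(x,z)$ demanded at $p$ with $x$ exposed. Since $|\xi\cdot z|\le\kappa\,q(t)\cdot z\le\kappa\,e_t(p)$, we get
\[
e_{t'}(p)\ \le\ e_t(p)\bigl(1+\kappa|t'-t|\bigr)+o(|t'-t|)\enspace .
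\]
This holds on both sides of every $t$, so the continuous function $\log e_t(p)$ is $\kappa$-Lipschitz. By Theorem~\ref{thm:levels}, the path converges to a level as $t\to t_2$. For a bundle exposed on that level,~\eqref{eq:ode} holds just before $t_2$, and so at $t_2$ by continuity.
\qed
\end{proof}

\section{Virtual Utility Functions}\label{sec:utility}

So far we have used only {\sc warp} and regularity. One obstruction remains: compensation around a closed loop of divisible prices may fail to return to the original level. By the previous section, we may test for this locally using whichever exposed bundle we like.

\subsection{Indifference Surfaces}

A \emph{surface} over an open convex set $U\subseteq Q$ assigns a level $e(\cdot,q)$ to each $q\in U$, in such a way that every segment in $U$ carries a compensated path. By Theorem~\ref{thm:transport}, two surfaces over $U$ that share a level are equal.

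\begin{lemma}\label{lem:surface}
Suppose that every level exposes some bundle $x$ such that $D$ satisfies {\sc garp} given $x$. Then every level lies on a surface over $Q$.
\end{lemma}
\begin{proof}
Take a level $(q^0,e)$ and such a bundle $x$, and put $m^0=m_x(e)$. Since $z_x$ is locally bounded, there is a ball $N$ around $q^0$ with the following property. For all $q',q''\in N$, equation~\eqref{eq:ode} can be solved within $\Omega_x$ around the triangle $q^0,q',q'',q^0$, starting from $m^0$. Let $m^1$ be the final value.

Suppose $m^1<m^0$. Subdivide the sides finely, by points $q^0=r_0,r_1,\dots,r_k=q^0$. The Euler polygon is given by
\[
m_0=m^0,\qquad z^j=z_x(r_j,m_j),\qquad m_{j+1}=r_{j+1}\cdot z^j\enspace .
\]
Each $(x,z^j)$ is demanded at a budget with divisible prices $r_j$, and $(x,z^{j+1})\succeq(x,z^j)$. For a fine enough subdivision $m_k<m_0$, so $(x,z^0)\succ(x,z^k)$. This violates {\sc garp} given $x$. If $m^1>m^0$, the same argument applies to the solution traversed backwards. So $m^1=m^0$.

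Define $m(q')$ for $q'\in N$ by solving~\eqref{eq:ode} along $[q^0,q']$. Since all the triangles close up, $m$ solves~\eqref{eq:ode} along every segment in $N$. Through~\eqref{eq:chart}, this gives a surface over $N$ containing $(q^0,e)$.

Now apply Lemma~\ref{lem:glue} with the surfaces as the admissible maps. Conditions (1) and (2) are clear. For (3), take a surface over $U$ and a point $q^*\in Q\cap\partial U$. Follow the surface along a segment from a point of $U$ to $q^*$. By Theorem~\ref{thm:transport}, this compensated path reaches a level at $q^*$. We have just shown that this level lies on a surface over a ball $N$ around $q^*$. By uniqueness, the two surfaces agree on the part of the segment in $U\cap N$, and hence on all of $U\cap N$.
\qed
\end{proof}

For the next two lemmas, suppose that every level lies on a surface over $Q$. Regard a surface as a function $e(\pi)$ on $P\times Q$. It is continuous along segments, and each budget lies on exactly one surface. So of any two distinct surfaces, one lies strictly above the other. Fix reference prices $\pi^0$, and let $e^\ell$ be the surface with $e^\ell(\pi^0)=\ell$. For each $\pi$, the map $\ell\mapsto e^\ell(\pi)$ is an increasing bijection of $(0,\infty)$, and is therefore continuous.

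\begin{lemma}\label{lem:support}
If $c\in D(\pi,e^\ell(\pi))$, then $\pi'\cdot c\ge e^\ell(\pi')$ for all $\pi'\in P\times Q$.
\end{lemma}
\begin{proof}
Suppose that $\pi'\cdot c<e^\ell(\pi')$, and put $\pi_t=\pi+t(\pi'-\pi)$. Call a demanded choice exposed if its item bundle is exposed on the level through its budget. An exposed choice is demanded at every budget.

First assume that $c$ is exposed. Let $h(t)=e^\ell(\pi_t)-\pi_t\cdot c$. Then $h(1)>0$, while $\limsup_{t\downarrow0}h(t)/t\le0$ by~\eqref{eq:first}. So there is a largest $t\in(0,1)$ with $h(t)/t=h(1)/2$, and
\begin{equation}\label{eq:ratio}
h(s)/s>h(t)/t\quad\text{for all }s\in(t,1]\enspace .
\end{equation}
Take an exposed choice $c'\in D(\pi_t,e^\ell(\pi_t))$, and consider the affine function $k(s)=\pi_s\cdot(c'-c)$. We have $k(t)=h(t)>0$, so $c'\succ c$. Then {\sc warp} gives $k(0)>0$. Hence $k(s)/s$ has derivative $-k(0)/t^2<0$ at $s=t$. But $h(s)\le k(s)+o(|s-t|)$ by~\eqref{eq:first}, which contradicts~\eqref{eq:ratio}. This proves the lemma for exposed choices.

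Now let $c$ be arbitrary. Choose $\ell'<\ell$ with $\pi'\cdot c<e^{\ell'}(\pi')$. Since $\pi\cdot c>e^{\ell'}(\pi)$, there is $t\in(0,1)$ with $\pi_t\cdot c=e^{\ell'}(\pi_t)$. Take an exposed choice $c'\in D(\pi_t,e^{\ell'}(\pi_t))$, and define $k$ as before. Then $k(t)=0$, so $c'\succeq c$. By the exposed case, $\pi'\cdot c'\ge e^{\ell'}(\pi')>\pi'\cdot c$, so $k(1)>0$. Therefore $k(0)<0$, which means $c\succ c'$. This contradicts {\sc warp}.
\qed
\end{proof}

\begin{lemma}\label{lem:utility}
$D$ is rationalised by a nondecreasing, upper semicontinuous function.
\end{lemma}
\begin{proof}
For a budget $b=(\pi,B)$, let $V(b)$ be the number $\ell$ with $e^\ell(\pi)=B$. It is strictly increasing in $B$. Define
\[
u(c)=\inf\{V(b)\;:\;c\text{ is affordable at }b\}\enspace .
\]
For $\ell>0$, we have $u(c)\ge\ell$ if and only if $\pi\cdot c\ge e^\ell(\pi)$ for all $\pi$. So $u$ is nondecreasing and upper semicontinuous. If $c\in D(b)$, then $u(c)=V(b)$ by Lemma~\ref{lem:support}. Any choice affordable at $b$ has utility at most $V(b)$. A strictly cheaper choice is affordable at a lower income, so its utility is less than $V(b)$.
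\qed
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[of Theorem~\ref{thm:main}]
Only (i)$\Rightarrow$(iii) remains. Every level exposes some bundle, so Lemmas~\ref{lem:surface} and~\ref{lem:utility} apply.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
In case (a), $Q$ is a point or an interval. So Theorem~\ref{thm:transport} already places every level on a surface over $Q$, and Lemma~\ref{lem:utility} applies.

In case (b), we show that every level $e$ exposes the empty bundle. Let $\mathbf 1=(1,\dots,1)$ and $\phi(s)=e(s\mathbf 1)$. For any $x\in A_e(s\mathbf 1)$, the integer $\mathbf 1\cdot x$ is a supergradient of the concave function $\phi$ at $s$, and $\mathbf 1\cdot x\le\theta\phi(s)/s$. Integrating gives $\phi(s)\le\phi(1)s^\theta$ for $s\ge1$. Hence $\mathbf 1\cdot x\le\theta\phi(1)s^{\theta-1}<1$ for large $s$, and so $A_e(s\mathbf 1)=\{0\}$. Now apply Lemmas~\ref{lem:surface} and~\ref{lem:utility}.
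\qed
\end{proof}

Theorem~\ref{thm:main} also makes {\sc warp} sufficient in some markets with many divisible goods. An example is the choice of an appliance together with the fuel it burns, as in the discrete/continuous models of Dubin and McFadden~\cite{DM84}.

\begin{corollary}
Let $D$ be a regular demand satisfying {\sc warp}. Suppose that, for each item bundle $x$, at most one divisible good other than money is ever bought together with $x$. Then $D$ satisfies {\sc garp}.
\end{corollary}
\begin{proof}
The observations with item bundle $x$ form a data set on two goods. For such data {\sc warp} implies {\sc garp}~\cite{BM06}. Apply Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{The Limits of the Weak Axiom}\label{sec:limits}

We now show that each hypothesis of Theorem~\ref{thm:two}(a) is needed. In this section all positive prices are allowed.

\subsection{Osgood's Condition is the Exact Threshold}

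Mas-Colell~\cite{Mas77} showed that two different continuous preferences can generate the same demand. We construct such a pair with a prescribed modulus. A consumer can then use one preference to decide whether to buy a first item, and the other to decide whether to buy a second. No pair of observations detects this.

\begin{theorem}\label{thm:osgood}
Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. For $X=\{0,1\}^2$ and $d=2$, there is a demand that satisfies (R1), satisfies (R2) with modulus $\omega$, satisfies {\sc warp}, and satisfies {\sc garp} given each $x$, but violates {\sc garp}.
\end{theorem}
\begin{proof}
Replacing $\omega(r)$ by $\min\{\omega(r),\sqrt r\}$ keeps the integral finite and only strengthens (R2). So assume $\omega(r)\le\sqrt r$. By concavity, $\omega\omega'\le\omega^2/r\le1$ almost everywhere. Thus $\omega^2$ is $2$-Lipschitz.

\smallskip\noindent\emph{Step 1: two solutions of one equation.}
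Build a Cantor set in $[0,1]$ by repeatedly removing middle intervals, leaving $2^k$ intervals of length $r_k$ at stage $k$. Take $r_0=1$, and choose $r_k\le r_{k-1}/3$ so that $\int_0^{r_k}dr/\omega(r)\le4^{-k}$ for $k\ge1$. Let $K$ be the union of the integer translates of this set; it has measure zero. Let $\sigma$ be the associated Cantor function, with $\sigma(0)=0$ and $\sigma(y+1)=\sigma(y)+1$. Put
\[
g(y)=\omega(\mathrm{dist}(y,K)),\qquad T_1(y)=\int_0^y\frac{ds}{g(s)},\qquad T_2=T_1+\sigma\enspace .
\]
The integral is finite by the choice of the $r_k$. Also $0\le g\le1$, and $g$ has modulus $\omega$. Each $T_i$ is an increasing homeomorphism of $\R$; let $Y_i$ be its inverse. Then $Y_1(0)=Y_2(0)=0$, and $Y_1>Y_2$ on $(0,\infty)$.

Since $K$ is null and $g$ vanishes on $K$, we have $g\,dT_i=dy$ as measures. Changing variables gives $Y_i(t)=\int_0^tg(Y_i(s))\,ds$. So $Y_i'=g(Y_i)$ for both $i$. Moreover, $\phi=Y_i'$ is $1$-Lipschitz. Indeed, $g^2$ is $2$-Lipschitz, so $\phi^2$ is Lipschitz with $|(\phi^2)'|\le2\phi$ almost everywhere. Thus the continuous function $\phi\ge0$ is $1$-Lipschitz on each interval where it is positive, and hence on $\R$.

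\smallskip\noindent\emph{Step 2: two preferences with one demand.}
Write $q=(1,\rho)$ and $t=\log\rho$. For $\ell\in\R$, let
\[
F_i(\rho,\ell)=\sqrt\rho\,\exp\bigl(Y_i(t+\ell)/8\bigr)\enspace .
\]
The elasticity $w=\partial_t\log F_i=\frac12+\frac18Y_i'(t+\ell)$ lies in $[\frac12,\frac58]$ and is $\frac18$-Lipschitz in $t$. The logarithm of $\partial_\rho F_i=wF_i/\rho$ has $t$-derivative $w'/w+w-1<0$ almost everywhere. So $F_i$ is concave in $\rho$.

Given $m>0$, take the unique $\ell$ with $F_i(\rho,\ell)=m$, and set $U_i(\rho,m)=F_i(1,\ell)$. This function is continuous and strictly increasing in $m$, and $U_i(1,m)=m$. Since $0\le w\le1$,
\begin{equation}\label{eq:bounds}
\frac m{\max\{1,\rho\}}\ \le\ U_i(\rho,m)\ \le\ \frac m{\min\{1,\rho\}}\enspace .
\end{equation}
The elasticity at $(\rho,m)$ is $w=\frac12+\frac18g\bigl(8\log(m/\sqrt\rho)\bigr)$, which does not depend on $i$. Let
\[
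z(\rho,m)=\bigl((1-w)m,\ wm/\rho\bigr)\enspace .
\]
The cost $(1,\rho')\cdot z(\rho,m)$, as a function of $\rho'$, is the tangent to $F_i(\cdot,\ell)$ at $\rho$. By concavity, for both values of $i$,
\begin{equation}\label{eq:index}
m'\ge(1,\rho')\cdot z(\rho,m)\ \ \Rightarrow\ \ U_i(\rho',m')\ge U_i(\rho,m)\enspace ,
\end{equation}
and the second inequality is strict if the first is.

\smallskip\noindent\emph{Step 3: the demand.}
At a given budget, an item bundle $x$ leaves $m=B-p\cdot x$ for the divisible goods. With one item, the consumer spends this on $z(\rho,m)$. With no items or both items, she spends it on $(m,m)/(1+\rho)$. She has two decision problems, each of which maximizes a score over three item bundles:
\[
\begin{array}{l|ccc}
&\quad\text{no item}\quad&\quad\text{either single item}\quad&\quad\text{both items}\quad\\\hline
\text{Problem 1}\ &m/(3+3\rho)&U_1(\rho,m)&\text{excluded}\\
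\text{Problem 2}\ &\text{excluded}&U_2(\rho,m)&6m/(1+\rho)
\end{array}
\]
A bundle with $m\le0$ scores zero. Let $D$ consist of all solutions of Problem~1 when $B\le p_1+p_2$, and of all solutions of Problem~2 when $B\ge p_1+p_2$.

If $B\ge p_1+p_2$, a cheapest item leaves $m\ge B/2$. By~\eqref{eq:bounds}, the solutions of Problem~1 are then exactly the cheapest single items. If $B\le p_1+p_2$, the pair scores zero, so a cheapest item solves Problem~2. When $B=p_1+p_2$, both definitions give exactly the cheapest single items.

The scores are continuous, and the best score in the problem being used is positive. So $D$ is a demand satisfying (R1), and $m>0$ in every observation. On a compact set of budgets, $m$ is therefore bounded away from zero. Then (R2) follows from the modulus of $g$ and the concavity of $\omega$.

By the remarks above, every observation with at most one item solves Problem~1. If its choice is affordable at another budget, then its item bundle scores at least as much there, and strictly more if the choice is strictly affordable. This is~\eqref{eq:index} for a single item, and is immediate for the empty bundle. So the observations with at most one item satisfy {\sc garp}. Likewise, the observations with at least one item solve Problem~2 and satisfy {\sc garp}. Finally, when no item is bought we have $B\le p_1+p_2$, so no observed choice containing both items is affordable. Hence $D$ satisfies {\sc warp}, and {\sc garp} given each $x$.

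\smallskip\noindent\emph{Step 4: a cycle.}
Put $\alpha=U_1(\frac14,\frac12)$ and $\beta=U_2(\frac14,\frac12)$. Since $U_i(\frac14,\frac12)=\exp(Y_i(\log4)/8)$, we have $1<\beta<\alpha\le2$. Let $c$, $c_\alpha$ and $c_\beta$ consist of the first item together with $z(\frac14,\frac12)$, $z(1,\alpha)$ and $z(1,\beta)$, respectively. Let $c^0$ consist of no item and $(3\alpha,3\alpha)$. Let $c^2$ consist of both items and $(\beta/6,\beta/6)$.

For $(\rho,m)=(\frac14,\frac12)$ and for $(\rho,m)=(1,\alpha)$, take
\[
B=3\alpha(1+\rho),\qquad p_1=B-m,\qquad p_2=B\enspace .
\]
At these two budgets, $c^0$ is demanded together with $c$ and with $c_\alpha$, respectively. For $(\rho,m)=(\frac14,\frac12)$ and for $(\rho,m)=(1,\beta)$, take
\[
p_1=p_2=m-(1+\rho)\beta/6>0,\qquad B=p_1+m\enspace .
\]
At these two budgets, $c^2$ is demanded together with $c$ and with $c_\beta$, respectively. As $\alpha>\beta$, we obtain
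\[
c_\alpha\succ c_\beta\succeq c^2\succeq c\succeq c^0\succeq c_\alpha\enspace ,
\]
which violates {\sc garp}.
\qed
\end{proof}

For instance, Theorem~\ref{thm:two}(a) holds for a modulus equal to $r\log(1/r)$ near zero, and fails for one equal to $r\log^2(1/r)$. The latter modulus is H\"older of every exponent below one.

\subsection{Hard Budgets}

Condition (R1) can fail for a bidder who buys a package whenever she can pay for it. The equivalence of the two axioms can fail with it.

\begin{theorem}
For $X=\{0,1\}^6$ and $d=1$, there is a single-valued demand that satisfies (R2) and {\sc warp} but violates {\sc garp}.
\end{theorem}
\begin{proof}
Consider the packages
\[
a_1=\{1,2\},\ a_2=\{3,4\},\ a_3=\{5,6\},\qquad w_1=\{2,3\},\ w_2=\{4,5\},\ w_3=\{6,1\}\enspace .
\]
The bidder buys the first affordable package among $w_1,w_2,w_3$. If there is none, then at most two of the $a_i$ are affordable, because the two triples have the same total price. She then takes an affordable $a_i$, choosing $a_1$ over $a_2$, $a_2$ over $a_3$, and $a_3$ over $a_1$. Failing that, she buys no item. She keeps the remaining money.

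Her package beats every other affordable one of these seven in a fixed tournament. So if two observed choices are each affordable at the other's budget, they contain the same package, and then also the same amount of money. Thus {\sc warp} holds. At $B=10$ and $p=(4,6,6,3,20,20)$ she buys $a_1$ and keeps no money, although $a_2$ costs only $9$. Rotating the prices gives $(a_1,0)\succ(a_2,0)\succ(a_3,0)\succ(a_1,0)$.
\qed
\end{proof}

\subsection{Three Divisible Goods}

The failure for $d\ge3$ is Gale's~\cite{Gal60}. For completeness, here is a smooth example of the same kind, in which no item is ever bought. For $q\in\R^d_{>0}$, put $t_j=\log q_j$ and $z_j=w_jB/q_j$, where
\[
w_1=\frac1d-\frac{\sin(t_3-t_1)}{4d},\qquad w_2=\frac1d+\frac{\sin(t_3-t_1)}{4d},\qquad w_j=\frac1d\ \ (j\ge3)\enspace .
\]
This demand is regular, and is unchanged when $q$ and $B$ are scaled together. Scale so that $B=1$. Then
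\[
q_iq_j\,\frac{\partial z_i}{\partial q_j}=\frac{\partial w_i}{\partial t_j}-w_i\delta_{ij}\enspace .
\]
The matrix $(\partial w_i/\partial t_j)$ has norm at most $\frac1{2d}$, and each $w_i$ is at least $\frac3{4d}$. So the Jacobian of $z$ has a negative definite symmetric part. Hence $0\ge(q-q')\cdot(z-z')=2-q\cdot z'-q'\cdot z$, which gives {\sc warp}. If {\sc garp} held, Lemma~\ref{lem:surface} would give a function $m$ on $Q$ with $\partial\log m/\partial t_j=w_j$ for all $j\ge2$. This is impossible, because $\partial w_3/\partial t_2$ vanishes identically and $\partial w_2/\partial t_3$ does not.

\end{document}
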